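\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\imp}{\textsc{IMPspec}}

\title{When Does an Interventional Process Come From\\ a Prior on Conditional Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral interventional mean process (\imp) quantifies uncertainty about
causal functions by replacing an unknown conditional distribution with a
Gaussian surrogate. We ask whether any prior on conditional distributions has
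the covariance of this surrogate. One does when the ridge parameter exceeds a
threshold that depends only on the covariate kernel, and none does below it.
For the Gaussian kernel on $\R^d$, we prove that the threshold is
$(4+O(1/d))\,2^{d/2}$. We find it exactly in dimensions $1$, $8$ and $24$, where
optimal priors are built from the integers, $E_8$ and the Leech lattice. An
obstruction persists for approximate matching on a bounded domain: in high
dimension, the closest that a prior with ridge $\rho$ can come to the Gaussian
kernel is of order $(\log\rho)^{-4}$. For every Mat\'ern kernel, by contrast,
the threshold is bounded uniformly in the dimension.
\end{abstract}

\section{Introduction}

Many causal effects are identified by integrating an outcome regression against
a conditional distribution. A Bayesian analysis therefore needs a prior on that
distribution, and such priors are hard to compute with. Dance, Orbanz and
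Gretton \cite{dance} avoid the difficulty by expanding the conditional mean
embedding in a spectral basis and treating the coordinates as independent
Gaussian process (GP) regressions. Their method, \imp, has closed-form posterior
moments, and its posterior mean is the kernel estimator of \cite{singh}.

This coordinate model is offered as a computational surrogate, and its draws are
not probability distributions. However, only its first two moments enter the
reported intervals. If some prior on conditional distributions had the same
moments, then the reported variance would measure the error of the estimator in
an actual sampling model. The misspecification analysis in
\cite[App.~A.4]{dance} changes the likelihood while keeping the Gaussian prior,
so it does not address this possibility.

We therefore ask: \emph{for which hyperparameters does such a prior exist?}
Without covariates the answer is ``for every ridge'', since a Dirichlet process
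will do \cite{ferguson}. With covariates, the question turns into a packing
problem.

\paragraph{Our Contributions}
We determine the least admissible ridge for the Gaussian kernel, which is the
default in \cite{dance}, up to a factor $1+O(1/d)$ in every dimension and
exactly for $d=1,8,24$ (Theorem~\ref{thm:gauss}). We then find the sharp order
of the trade-off between the ridge and the error in the kernel, on a
high-dimensional cube (Theorem~\ref{thm:approx}). Finally, we show that Mat\'ern
kernels of every smoothness have a dimension-free threshold
(Theorem~\ref{thm:matern}). The lower bounds hold over all priors. They assume
no discreteness, stationarity or sample-path regularity.

\section{Background}

\subsection{The Spectral Interventional Mean Process}

The target is the interventional function
\[
\gamma(w,z)=\int \E[Y\mid W=w,V=v]\,P_z(dv),
\]
where $P_z$ is the law of $V$ given $Z=z\in\mathcal Z\subseteq\R^d$. We write
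$Pq=\int q\,dP$. \imp{} places a GP prior on the outcome regression. For $P_z$,
it takes the eigenfunctions $\phi_i$ of a kernel $k_V$ with respect to a
\emph{spectral} probability measure $\nu$ and posits
\begin{equation}\label{eq:surrogate}
\phi_i(V)=\mu_i(Z)+\xi_i,\qquad \mu_i\sim\mathcal{GP}(0,k_Z),\qquad
\xi_i\sim\mathcal N(0,\eta^2),
\end{equation}
independently over $i$. Here $\mu_i(z)$ stands for $P_z\phi_i$.

Throughout, $\nu$ is an atomless probability on a standard Borel space and the
$\phi_i$ form an orthonormal basis of $L^2(\nu)$. Both hold for the Gaussian
$\nu$ and $k_V$ used in \cite{dance}. We write $k_Z=c\,\kappa$, where $\kappa$
is a \emph{correlation kernel}: continuous, positive semidefinite and equal to
one on the diagonal. The \emph{ridge} is $\rho=\eta^2/c>0$.

\subsection{Fixing the Total Mass}

Since the coordinates in \eqref{eq:surrogate} are i.i.d., the model does not
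depend on the choice of basis, and we may take the constant function as one
basis element. For a probability distribution this coordinate equals one and has
no noise. We fix it accordingly and leave every other coordinate unchanged.

Given observations $(z_j,V_j)_{j\le n}$, set
$\beta(z)=(K_Z+\eta^2I)^{-1}\mathbf k(z)$ and
$\hat k(z,z)=c-\mathbf k(z)^\top\beta(z)$, where $K_Z$ is the Gram matrix and
$\mathbf k(z)=(k_Z(z,z_j))_j$. The posterior mean of $P_z$ is then
\[
\hat P_z=\nu+\sum_j\beta_j(z)(\delta_{V_j}-\nu),
\]
which is the usual kernel ridge estimator, shrunk towards $\nu$ instead of zero.
Let $h$ be a posterior draw of $v\mapsto\E[Y\mid W=w,V=v]$, with mean $\bar h$.
The posterior mean and variance of $\gamma(w,z)=P_zh$ are
\begin{equation}\label{eq:moments}
\hat\gamma=\hat P_z\bar h,\qquad
\hat s^2=\Var_h(\hat P_zh)+\hat k(z,z)\,\E_h\Var_\nu(h).
\end{equation}
The two terms of $\hat s^2$ are the centered versions of $S_1$ and $S_2+S_3$ in
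\cite[Sec.~4.1]{dance}.

\section{From Gaussian Surrogates to Random Conditional Distributions}

\begin{definition}\label{def:real}
A family of random probability measures $(P_z)_{z\in\mathcal Z}$
\emph{realizes} $\kappa$ with ridge $\rho$ if, for some $c>0$ and
$\eta^2=\rho c$, and for all $z,z'$ and bounded measurable $q,q'$,
\begin{equation}\label{eq:real}
\Cov(P_zq,P_{z'}q')=c\,\kappa(z,z')\,\Cov_\nu(q,q'),\qquad
\E\,\Cov_{P_z}(q,q')=\eta^2\,\Cov_\nu(q,q').
\end{equation}
The \emph{threshold} $\rho_*(\kappa)$ is the infimum of such $\rho$.
\end{definition}

These are the signal and noise covariances of \eqref{eq:surrogate}. The next
lemma shows that they fix the prior mean and the scale $c$, and removes $\nu$
from the problem. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:ties}
Every realization has $\E P_z=\nu$ and $c=1/(1+\rho)$. A realization exists if
and only if there are random weights $p_j(z)\ge0$, $j\in\mathbb N$, such that
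for all $z,z'$,
\begin{equation}\label{eq:ties}
\sum_jp_j(z)\le1\ \text{a.s.},\qquad
\E\sum_jp_j(z)p_j(z')=\frac{\kappa(z,z')}{1+\rho}.
\end{equation}
In that case one may take
$P_z=\sum_jp_j(z)\delta_{v_j}+(1-\sum_jp_j(z))\,\nu$, with the $v_j$ drawn
i.i.d.\ from $\nu$ independently of the weights.
\end{lemma}

Scaling the weights down shows that every $\rho>\rho_*(\kappa)$ is realizable.
Since \eqref{eq:ties} does not involve $\nu$, calibrating the spectral measure
among atomless laws cannot move the threshold. We next record what a realization
provides, and why we match covariances instead of posteriors.

\begin{proposition}\label{prop:bayes}
Let $(P_z)$ be a realization. Given $(P_z)$, draw $V_j\sim P_{z_j}$
independently at fixed points $z_j$.
\begin{enumerate}
\item[(i)] If $h$ is independent of $((P_z),(V_j))$ and $\E\,\nu(h^2)<\infty$,
then $\E(P_zh-\hat\gamma)^2=\E\,\hat s^2$.
\item[(ii)] If $\E[P_z\mid V_1,V_2]=\hat P_z$ for all $z,z_1,z_2$, then $\kappa$
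takes only the values $0$ and $1$.
\end{enumerate}
\end{proposition}

Part (i) is the data fusion setting of \cite{dance}, in which the outcome
regression is learned from a separate sample. There the reported variance
equals the mean squared error on average, at every sample size. Part (ii) shows
that $\hat P_z$ is never the exact posterior mean of a realization of a
nonconstant kernel on a connected domain.

\section{Ridge Thresholds for \imp}

\subsection{The Gaussian Kernel}

A linear change of variables shows that the threshold of the Gaussian kernel on
$\R^d$ does not depend on its lengthscales. We denote it by $\rho_d$. Let
$g(x)=e^{-\pi|x|^2}$, and for a lattice $\Lambda\subset\R^d$ of covolume one let
$\theta_\Lambda=\sum_{x\in\Lambda}g(x)$.

\begin{theorem}[Gaussian threshold]\label{thm:gauss}
For every $d\ge1$,
\begin{equation}\label{eq:main}
4\cdot2^{d/2}\left(1-\frac{6d+16}{d^2+14d+32}\right)^2
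\le 1+\rho_d\le 4\cdot2^{d/2}.
\end{equation}
Every lattice $\Lambda$ of covolume one gives a realization with
$1+\rho=2^{d/2}\theta_\Lambda^2$. When $\Lambda$ is $\mathbb Z$, $E_8$ or the
Leech lattice, this ridge equals $\rho_d$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{rlcr}
\toprule
$d$ & Lattice & $\theta_\Lambda$ & $\rho_d$\\
\midrule
1 & $\mathbb Z$ & 1.086435 & 0.669\\
8 & $E_8$ & 1.455763 & 32.91\\
24 & Leech & 1.799653 & 13{,}265\\
\bottomrule
\end{tabular}
\caption{Least realizable ridge for the Gaussian kernel (rounded).}
\end{table}

The realizations are simple. For $\kappa(z,z')=e^{-\pi|z-z'|^2/2}$, attach an
atom to each $x\in\Lambda$ and give it weight
\begin{equation}\label{eq:lattice}
p_x(z)=g(z-x-U)/\theta_\Lambda,
\end{equation}
where $U$ is uniform on a fundamental cell. For the converse, we show that in
\emph{any} realization each atom has weight $A_j\,g(z-t_j)$, for a random height
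$A_j$ and center $t_j$. Minimizing the ridge then means maximizing the spatial
density of $\sum_jA_j^2$ subject to $\sum_jA_j\,g(z-t_j)\le1$ for all $z$. We
bound this density by splitting $g=u+\hat u$ with $u\ge0$.

The theorem also constrains existing nonparametric priors. Suppose a dependent
Dirichlet process \cite{maceachern} on $\R^d$ has i.i.d.\ atoms that do not
depend on $z$ or on the weights. If its correlation is Gaussian, then its
concentration parameter must be at least $\rho_d$.

\begin{remark}
The exact result extends to any lattice that has an auxiliary function as in
Fact~\ref{fact:lp}. A recent preprint \cite{openai} reports sharp auxiliary
functions for the triangular lattice. Granting this, $\rho_2=1.689\ldots$
None of our theorems relies on it.
\end{remark}

\subsection{Approximate Matching on a Bounded Domain}

Theorem~\ref{thm:gauss} uses the exact form of the kernel on all of $\R^d$. To
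see what remains without this, define
\[
\varepsilon_d(\rho)=\inf_\kappa\ \sup_{z,z'\in[-1,1]^d}
\big|\kappa(z,z')-e^{-|z-z'|^2/2}\big|,
\]
where $\kappa$ ranges over all correlation kernels on $[-1,1]^d$, stationary or
not, that are realizable with ridge $\rho$.

\begin{theorem}[Ridge--accuracy trade-off]\label{thm:approx}
There are universal constants $c_1,C_1>0$ such that, for all $d$ and $\rho$,
\[
\frac{c_1}{\log^4(e+\rho)}-\frac{C_1}{d}\ \le\ \varepsilon_d(\rho)\ \le\
\frac{C_1}{\log^4(e+\rho)}.
\]
\end{theorem}

Thus the ridge needed for accuracy $\varepsilon$ in all dimensions is
$\exp(\Theta(\varepsilon^{-1/4}))$. Exact matching on a cube only two
lengthscales wide already needs a ridge of $\exp(\Omega(d^{1/4}))$. The proof is
independent of Theorem~\ref{thm:gauss}. An almost Gaussian kernel forces the
smoothed weight of some atom to be an approximate Laplace eigenfunction. We show
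that a positive approximate eigenfunction bounded by one has an exponentially
large ratio $\int b/\int b^2$ (Lemma~\ref{lem:eigen}).

\subsection{Mat\'ern Kernels}

Up to its lengthscale, the Mat\'ern kernel of smoothness $\alpha>0$ is
\begin{equation}\label{eq:matern}
\kappa_\alpha(z,z')=\int_0^\infty e^{-s|z-z'|^2}f(s)\,ds,\qquad
f(s)=s^{-\alpha-1}e^{-1/s}/\Gamma(\alpha).
\end{equation}

\begin{theorem}[Dimension-free threshold]\label{thm:matern}
For every $d$ and every $\alpha>0$, we have
$1+\rho_*(\kappa_\alpha)\le40(\alpha+1)^2e^{\alpha}$ on $\R^d$.
\end{theorem}

For $\alpha=1/2$ the threshold is zero, by the classical fact that
$\kappa_{1/2}$ is the probability that two points share a cell of a Poisson
hyperplane tessellation. The theorem shows that no finite amount of Mat\'ern
smoothness brings back the growth in $d$.

\section{Related Work}

\paragraph{Bayesian Views of Kernel Embeddings}
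GP models for conditional mean embeddings in causal inference are developed in
\cite{chau,dance}. Proposition~\ref{prop:bayes}(i) is a linear Bayes calculation
in the sense of \cite{hartigan}, and part (ii) is in the spirit of
characterizations of Dirichlet priors by linear prediction rules \cite{zabell}.
Other drawbacks of the Gaussian kernel are discussed in \cite{karvonen}.

\paragraph{Dependent Random Measures}
The closest statistical work is \cite{franzolini}, which expresses the
correlation of a multivariate species sampling process through tie
probabilities. The sufficiency half of Lemma~\ref{lem:ties} is their
calculation, and \cite{catalano} carries it over to kernel embeddings. These
works compute the correlation of a given prior. We prescribe the correlation and
optimize over all priors. Our constructions for Theorems~\ref{thm:approx}
and~\ref{thm:matern} combine kernel stick-breaking \cite{dunson}, in a Poisson
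form akin to ball carving \cite{andoni}, with the change of measure behind
Brown--Resnick processes \cite{kabluchko}.

\paragraph{Realizability and Hashing}
General conditions for a covariance to be compatible with a given range of
values are studied in \cite{lachieze,emery}. At $\rho=0$, condition
\eqref{eq:ties} says that $\kappa$ is the collision probability of a random
hash. Charikar's triangle inequality \cite{charikar} rules this out for the
Gaussian kernel; see \cite[Thm.~C.1]{gorodissky}. That argument uses three
points and does not see the dimension. We know of no earlier determination of
$\rho_d$ or of its growth.

\paragraph{Gaussian Extremality and Energy Minimization}
Gaussian bumps are the positive features of \cite{choromanski}. Our reduction to
them adapts the complex-analytic proof of Hardy's uncertainty principle
\cite{hardy}, and parallels the fact that the Gaussian is extremal among
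nonnegative positive definite functions \cite[Prop.~4.1]{jaming}. The packing
step adapts the linear programming bound of \cite{cohnkumar}, as proved in
\cite[Prop.~2.2]{cdci}. There the points have equal weights and a fixed density,
whereas here both are free. The exact cases use the auxiliary functions of
\cite{cohnkumar,cdci,ckmrv}.

\section{Discussion}

\paragraph{Conclusion}
Once its total mass is fixed and its scale normalized, the \imp{} surrogate has
the covariance of a prior on conditional distributions, provided the ridge is
large enough. For the Gaussian kernel the required ridge is about
$4\cdot2^{d/2}$. For Mat\'ern kernels it stays bounded as $d$ grows.

\paragraph{Limitations and Future Work}
Our results concern the Bayesian meaning of the surrogate. They do not show that
intervals have poor frequentist coverage below the threshold.
Proposition~\ref{prop:bayes}(i) needs the outcome regression to be learned from
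a separate sample, and the lower bounds do not cover discrete $V$. The constants
in Theorems~\ref{thm:approx} and~\ref{thm:matern} are crude, so the lower bound
in the former is numerically informative only for very large $d$. The exact
Mat\'ern thresholds, and $\rho_d$ in the remaining dimensions, are left open.

\appendix

\section{Mathematical Results and Proofs}\label{app}

We use $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$, so that $\hat g=g$ and
\begin{equation}\label{eq:conv}
\int g(z-t)g(z'-t)\,dt=2^{-d/2}e^{-\pi|z-z'|^2/2}.
\end{equation}

\subsection{Auxiliary Results}

We quote two published results.

\begin{fact}[\cite{siegel}]\label{fact:siegel}
For $d\ge2$ there is a probability measure on lattices of covolume one under
which $\E\sum_{x\in\Lambda\setminus\{0\}}g(x)=\int g=1$. In particular, some
lattice has $\theta_\Lambda\le2$.
\end{fact}

\begin{fact}\label{fact:lp}
Let $\Lambda$ be $\mathbb Z$, $E_8$ or the Leech lattice. There is a real, even,
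continuous, integrable function $h_\Lambda$ with integrable Fourier transform
such that $h_\Lambda\le g$, $\hat h_\Lambda\ge0$ and
$\hat h_\Lambda(0)-h_\Lambda(0)=\theta_\Lambda-1$.
\end{fact}

For $\mathbb Z$, see \cite[Prop.~9.6]{cohnkumar} and
\cite[Thm.~1.4, Sec.~4]{cdci}. For the other two lattices, $h_\Lambda$ is the
radial Schwartz function constructed to prove \cite[Thm.~1.4]{ckmrv}; see
Sections 1.3, 1.5 and 6 there.

\begin{lemma}[Shape of the weights]\label{lem:bumps}
Let $(S,M)$ be $\sigma$-finite, and let $a_z\in L^2(M)$, $z\in\R^d$, be
nonnegative with $\int a_za_{z'}dM=c\,e^{-\pi|z-z'|^2/2}$. Then there are
measurable $A:S\to[0,\infty)$ and $t:S\to\R^d$ such that $a_z=A\,g(z-t)$ a.e.\
for each $z$. Moreover, $\int A^2\mathbf 1\{t\in B\}\,dM=c\,2^{d/2}|B|$ for all
Borel $B$.
\end{lemma}

\begin{proof}
We first recall Hardy's argument that an entire function $F$ is constant if
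$|F(\zeta)|\le Ce^{b(\Re\zeta)^2}$ on $\mathbb C$ and $|F|\le C$ on $\R$. In the
first quadrant, $F(\zeta)e^{i\epsilon\zeta^2}$ is bounded by $C$ on the real
axis and wherever $b\,\Re\zeta\le2\epsilon\,\Im\zeta$. The remaining sector has
angle less than $\pi/2$, so the Phragm\'en--Lindel\"of principle gives the same
bound there. Now let $\epsilon\downarrow0$, treat the other quadrants by
reflection, and apply Liouville's theorem.

The translates $g_z=g(z-\cdot)$ span a dense subspace of
$L^2(\R^d,c\,2^{d/2}dt)$. By \eqref{eq:conv}, the map $g_z\mapsto a_z$ extends
to a complex linear isometry $T$ into $L^2(M)$. Fix $m,x\in\R^d$ and set
\[
e_\zeta(t)=g_m(t)\,e^{2\pi\zeta\,x\cdot(t-m)},\qquad
F(\zeta)=(Te_\zeta)(Te_{-\zeta})\in L^1(M).
\]
Then $F$ is entire, and
$\|F(\zeta)\|_1\le\|e_\zeta\|\,\|e_{-\zeta}\|=c\,e^{2\pi|x|^2(\Re\zeta)^2}$.
For real $\zeta$ we have $e_\zeta=e^{\pi\zeta^2|x|^2}g_{m+\zeta x}$, so
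$F(\zeta)=e^{2\pi\zeta^2|x|^2}a_{m+\zeta x}a_{m-\zeta x}$ is nonnegative and
has norm exactly $c$. Applying the first paragraph to bounded linear functionals
of $F$ gives $F(1)=F(0)$. With $b_z=e^{\pi|z|^2}a_z$, this reads
\[
b_{m+x}\,b_{m-x}=b_m^2\quad\text{a.e.}
\]
Outside one null set, this holds for all rational $m$ and $x$. At each remaining
point of $S$, either $b_z=0$ for all rational $z$, or $z\mapsto\log b_z$ is
finite and midpoint affine, hence affine, on $\mathbb Q^d$. This gives
$a_z=A\,g(z-t)$ for rational $z$, and $L^2$ continuity extends it to all $z$.

Finally, let $\mathsf m$ be the image of $A^2M$ under $t$. Then
$\int e^{-2\pi|z-t|^2}\mathsf m(dt)=c$ for all $z$. This determines the Laplace
transform of $e^{-2\pi|t|^2}\mathsf m(dt)$, so $\mathsf m$ is $c\,2^{d/2}$ times
Lebesgue measure.
\end{proof}

\begin{lemma}[Weighted packing bound]\label{lem:pack}
Let $u\ge0$ be even, continuous and integrable, with $u+\hat u=g$ and $u(0)>0$.
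Suppose finitely many $A_j\ge0$ and $t_j\in[0,R]^d$ satisfy
$\sum_jA_jg(z-t_j)\le1$ for all $z$. Then
$\sum_jA_j^2\le(1+o(1))R^d/(4u(0)^2)$ as $R\to\infty$, uniformly over such
families.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_jA_j\delta_{t_j}$ have total mass $m$. The form
$B(\sigma,\sigma')=\iint\hat u(x-y)\,\sigma(dx)\sigma'(dy)$ is positive
semidefinite because $u\ge0$. Let $\sigma'$ be Lebesgue measure on
$[-\sqrt R,R+\sqrt R]^d$. Since $\hat u=g-u$ is integrable with integral $u(0)$,
we have $B(\sigma,\sigma')=(u(0)+o(1))m$ and
$B(\sigma',\sigma')=(u(0)+o(1))R^d$. Cauchy--Schwarz gives
$B(\sigma,\sigma)\ge(u(0)-o(1))m^2/R^d$. Applying the constraint at each $t_i$,
\[
m\ \ge\ \sum_{i,j}A_iA_j(u+\hat u)(t_i-t_j)\ \ge\
u(0)\sum_jA_j^2+(u(0)-o(1))\frac{m^2}{R^d}.
\]
Rearranging and maximizing over $m$ proves the claim.
\end{proof}

\begin{lemma}[Positive approximate eigenfunctions]\label{lem:eigen}
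Let $b$ be a smooth function on a flat torus of any dimension, with $0<b\le1$.
If $L\ge12$ and $\int b\le e^L\int b^2$, then
$\|\Delta b+b\|_2\ge\|b\|_2/(400L^2)$.
\end{lemma}

\begin{proof}
Let $\E$ denote integration against the density $b^2/\int b^2$. Define
\[
v=\nabla\log b,\quad N=|v|^2,\quad D=\frac{\Delta b}{b}+1,\quad J=N-1+D,\quad
Q=\tfrac12v\cdot\nabla N .
\]
Then $|Q|\le|\nabla v|N$, where $|\nabla v|$ is the Frobenius norm. Put
$\delta^2=\E D^2$, $y^2=\E J^2$ and $K=2L$. Suppose, for a contradiction, that
$\delta<1/(100K^2)$.

Let $\chi=\min(-\log b,K)$ and $I=\mathbf 1\{-\log b<K\}$, so that
$\nabla\chi=-Iv$ a.e. The hypothesis gives
$p:=\E(1-I)\le e^{L-K}\le1/(100K^2)$. Since $\mathrm{div}(b^2v)=b^2J$, we have
$\E[v\cdot\nabla F]=-\E[FJ]$ for every Lipschitz $F$. Taking $F=1,\chi,N$ in
turn gives
\begin{equation}\label{eq:ibp}
\E J=0,\qquad \E[\chi J]=\E[IN],\qquad 2\,\E Q=-y^2+\E[DJ].
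\end{equation}
The operator $\mathcal L=\Delta+2v\cdot\nabla$ satisfies
$\E[F\,\mathcal LG]=-\E[\nabla F\cdot\nabla G]$. Bochner's identity
$\frac12\Delta N=|\nabla v|^2+v\cdot\nabla\,\mathrm{div}\,v$, together with
$\mathrm{div}\,v=D-1-N$, gives
$\frac12\mathcal LN=|\nabla v|^2+v\cdot\nabla D$. Multiplying by $\chi$ and
integrating by parts on both sides,
\begin{equation}\label{eq:bochner}
\E[IQ]=\E[\chi|\nabla v|^2]-\E[\chi DJ]+\E[IND].
\end{equation}
On $\{I=0\}$ we have $\chi=K$, so $-Q\le\chi|\nabla v|^2+N^2/(4K)$. Combining
this with \eqref{eq:ibp} and \eqref{eq:bochner}, and then using $N=1+J-D$,
\begin{align*}
\tfrac12y^2&\le\tfrac12\E[DJ]+\E[\chi DJ]-\E[IND]+\frac{\E[(1-I)N^2]}{4K}\\
&\le(K+\tfrac12)\delta y+\delta(1+y+\delta)+\tfrac14(p+y^2+\delta^2).
\end{align*}
Hence $y^2\le5K\delta y+9\delta+p$, and so
$y\le5K\delta+\sqrt{9\delta+p}\le0.4/K$. The middle identity in \eqref{eq:ibp}
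now gives $0.4\ge Ky\ge\E[IN]\ge1-p-y-\delta>0.9$, a contradiction.
\end{proof}

For the constructions, say that a correlation kernel $\kappa_0$ has a
\emph{factorization of efficiency} $\omega$ if there are a $\sigma$-finite space
$(S,M)$ and jointly measurable functions $a_z:S\to[0,1]$ with
\[
\int a_z\,dM=1,\qquad \int a_za_{z'}\,dM=\omega\,\kappa_0(z,z').
\]
Tensor products multiply both kernels and efficiencies. Rescaling $z$, and
mixing over such rescalings, preserve the efficiency. Replacing $(a,M)$ by
$(\lambda a,M/\lambda)$ with $\lambda\in(0,1)$ lowers it to $\lambda\omega$.

\begin{lemma}[Stick-breaking]\label{lem:stick}
If $\kappa_0$ has a factorization of efficiency $\omega\in(0,1)$, then
$(2-\omega)\kappa_0/(2-\omega\kappa_0)$ is realizable with ridge $2/\omega-2$.
\end{lemma}

\begin{proof}
Let $(\tau_j,s_j)$ be a Poisson process on $(0,\infty)\times S$ with intensity
$d\tau\,M(ds)$, and set
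$p_j(z)=a_z(s_j)\prod_{\tau_i<\tau_j}(1-a_z(s_i))$. Every finite sum of these
weights is at most one, by telescoping. The Mecke formula and the generating
functional of the process give
\[
\E\sum_jp_j(z)p_j(z')=\int_0^\infty\omega\kappa_0\,
e^{-\tau(2-\omega\kappa_0)}d\tau=\frac{\omega\kappa_0}{2-\omega\kappa_0}.
\]
Now apply Lemma~\ref{lem:ties}.
\end{proof}

\begin{lemma}[Dimension-free factorizations]\label{lem:profile}
Let $H:\R\to[0,1]$ satisfy $0<m:=\int H(x)e^xdx<\infty$, and put
$u(x)=H(x)e^{x/2}$. Let $\Xi$ have density proportional to
$|\int u(x)e^{-i\xi x}dx|^2$. Then, with $r=|z-z'|$, the kernel
$\E\exp(-(1+4\Xi^2)r^2/2)$ has a factorization of efficiency $\|u\|_2^2/m$ in
every dimension.
\end{lemma}

\begin{proof}
Take $M=m^{-1}e^xdx\otimes\mathcal N(0,I_d)(dG)$ and $a_z=H(X_z)$, where
$X_z=x+2G\cdot z+2|z|^2$. In the coordinates $(X_z,G+2z)$, the measure $M$ has
the same form as before. Hence $\int a_z\,dM=1$, and given $X_z$ the increment
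$X_{z'}-X_z$ has law $\mathcal N(2r^2,4r^2)$. The density of this law at $s$,
multiplied by $e^{-s/2}$, equals $e^{-r^2/2}$ times the $\mathcal N(0,4r^2)$
density. So, with $G_1\sim\mathcal N(0,1)$,
\[
m\int a_za_{z'}\,dM=e^{-r^2/2}\,\E\!\int u(x)\,u(x+2rG_1)\,dx
=\|u\|_2^2\,e^{-r^2/2}\,\E e^{-2r^2\Xi^2},
\]
where the last step is Plancherel's theorem.
\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Lemma~\ref{lem:ties}}

Let $\bar P=\E P_z$ and $\lambda=c+\eta^2$. The law of total covariance gives
$\Cov_{\bar P}=\lambda\Cov_\nu$, so $\bar P(A)\bar P(B)=\lambda\nu(A)\nu(B)$ for
disjoint $A$ and $B$. Applied to a partition into three sets of positive
$\nu$-mass, this gives $\bar P=\sqrt\lambda\,\nu$ on each set. Hence
$\lambda=1$. Since $\nu$ is atomless, every set with mass in $(0,1)$ belongs to
such a partition, and so $\bar P=\nu$.

Let $\nu_\Delta$ be the image of $\nu$ under $v\mapsto(v,v)$. By
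\eqref{eq:real}, the identity
\[
\E[P_z\otimes P_{z'}]=c\kappa(z,z')\,\nu_\Delta+(1-c\kappa(z,z'))\,\nu\otimes\nu
\]
holds on rectangles, and therefore on all measurable sets. On the diagonal it
gives
\begin{equation}\label{eq:diag}
\E\sum_vP_z(\{v\})P_{z'}(\{v\})=c\,\kappa(z,z').
\end{equation}
Take a dense sequence $(z_i)$ in $\mathcal Z$, and enumerate the atoms $v_j$ of
$\sum_i2^{-i}P_{z_i}$ measurably \cite[Ch.~1]{kallenberg}. The weights
$p_j(z_i)=P_{z_i}(\{v_j\})$, padded with zeros if necessary, satisfy
\eqref{eq:ties} on this sequence. Since
$\E\|p(z_i)-p(z_l)\|_{\ell^2}^2=2c(1-\kappa(z_i,z_l))$, they extend to
$\mathcal Z$ by $L^2$ continuity. Fatou's lemma preserves the bound
$\sum_jp_j(z)\le1$.

Conversely, the stated construction has
$P_zq-\nu q=\sum_jp_j(z)(q(v_j)-\nu q)$. This gives $\E P_z=\nu$ and the first
identity in \eqref{eq:real}. The second follows from the law of total
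covariance. \qed

\subsubsection{Proof of Proposition~\ref{prop:bayes}}

(i) Since $\E P_z=\nu$, the identities \eqref{eq:real} extend to $L^2(\nu)$.
They give
\[
\Cov(q(V_i),q'(V_j))=(K_Z+\eta^2I)_{ij}\Cov_\nu(q,q'),\qquad
\Cov(P_zq,q'(V_j))=k_Z(z,z_j)\Cov_\nu(q,q').
\]
Hence $(P_z-\hat P_z)q$ has mean zero and variance $\hat k(z,z)\Var_\nu(q)$, and
is uncorrelated with every $q'(V_j)$. Given $h$, the two terms in
$P_zh-\hat\gamma=\hat P_z(h-\bar h)+(P_z-\hat P_z)h$ are therefore orthogonal.
Their mean squares are the expectations of the two terms of $\hat s^2$ in
\eqref{eq:moments}.

(ii) Let $t=c\kappa(z,z')$. Draw $V_1,V_2$ at $z$ and $V_3$ at $z'$. By
\eqref{eq:diag}, $\mathbb P(V_1=V_2)=c$ and $\mathbb P(V_1=V_3)=t$. We compute
$\mathbb P(V_1=V_2=V_3)$ in two ways, predicting $V_3$ from $(V_1,V_2)$ and
$V_2$ from $(V_1,V_3)$. In each case $\hat P$ gives a tied value the mass
$\beta_1+\beta_2$, so
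\[
c\cdot\frac{2t}{1+c}=t\cdot\frac{c+t}{1+t}.
\]
This reduces to $t(1-c)(c-t)=0$. Since $c<1$, we get $t\in\{0,c\}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:gauss}}

We take $\kappa(z,z')=e^{-\pi|z-z'|^2/2}$.

\paragraph{Upper Bounds.}
By Poisson summation, $y\mapsto\sum_{x\in\Lambda}g(y-x)$ has positive Fourier
coefficients, so its maximum is its value $\theta_\Lambda$ at zero. The weights
\eqref{eq:lattice} therefore sum to at most one. By \eqref{eq:conv}, they
satisfy \eqref{eq:ties} with $1+\rho=2^{d/2}\theta_\Lambda^2$. The upper bound
in \eqref{eq:main} follows from Fact~\ref{fact:siegel} and
$\theta_{\mathbb Z}<2$.

\paragraph{A General Lower Bound.}
Let $p_j$ satisfy \eqref{eq:ties}. Apply Lemma~\ref{lem:bumps}, with $M$ the
product of the underlying probability and counting measure on $j$. We obtain
random $A_j$ and $t_j$ such that $p_j(z)=A_jg(z-t_j)$ a.s.\ and
\[
\E\sum_jA_j^2\,\mathbf 1\{t_j\in[0,R]^d\}=\frac{2^{d/2}R^d}{1+\rho}.
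\]
Almost surely $\sum_jA_jg(z-t_j)\le1$ for all rational $z$. By continuity, every
finite subfamily satisfies this for all $z$. Applying Lemma~\ref{lem:pack} and
letting $R\to\infty$ gives
\begin{equation}\label{eq:dual}
1+\rho\ge2^{d/2}\,(2u(0))^2
\end{equation}
for every $u$ allowed in that lemma.

\paragraph{Dimensions 1, 8 and 24.}
Take $u=\frac12(g-h_\Lambda+\hat h_\Lambda)$, with $h_\Lambda$ from
Fact~\ref{fact:lp}. Then $u\ge0$, $u+\hat u=g$ and $2u(0)=\theta_\Lambda$. So
\eqref{eq:dual} matches the upper bound.

\paragraph{All Dimensions.}
Write $y=\pi|x|^2$, $n=d/2$ and $a=n+2$. The Fourier transform of $e^{-sy}$ is
$s^{-n}e^{-y/s}$. Differentiating at $s=1$ gives
\begin{align*}
\widehat{y^2g}&=\big(n(n+1)-2(n+1)y+y^2\big)g,\\
\widehat{y^3g}&=\big(n(n+1)a-3(n+1)ay+3ay^2-y^3\big)g.
\end{align*}
Let $u_0=(y-a)^2(2y+a)\,g=(2y^3-3ay^2+a^3)\,g\ge0$. In $u_0+\hat u_0$ all
nonconstant terms of the polynomial cancel, leaving $(2a^3-n(n+1)a)\,g$.
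Dividing $u_0$ by this positive constant gives an admissible $u$ with
\[
u(0)=\frac{a^2}{2a^2-n(n+1)}=1-\frac{6d+16}{d^2+14d+32}.
\]
Now \eqref{eq:dual} is the lower bound in \eqref{eq:main}. \qed

\subsubsection{Proof of Theorem~\ref{thm:approx}}

\paragraph{Lower Bound.}
By enlarging $C_1$ we may assume $d\ge2$. Let $m=\lfloor d/2\rfloor$, and give
$\mathbb T=(\R/2\pi\sqrt m\,\mathbb Z)^m$ its uniform probability. Map it into
$[-1,1]^d$ by
\[
z(x)=\big(\cos(x_i/\sqrt m),\ \sin(x_i/\sqrt m)\big)_{i\le m},
\]
appending a zero if $d$ is odd. For $x'=x+\sqrt{2t}\,G$ with $G$ standard
Gaussian, the mean of $e^{-|z(x)-z(x')|^2/2}$ is $\varphi(t/m)^m$, where
\[
\varphi(s)=\E\exp\big(\cos(\sqrt{2s}\,G_1)-1\big)=1-s+O(s^2).
\]
For $t=1,2$, this mean is within $C_0/d$ of $e^{-t}$, with $C_0$ universal.

Let $\kappa$ be realizable with ridge $\rho$ and within $\varepsilon$ of the
Gaussian kernel. Put $c=1/(1+\rho)$ and $\varepsilon'=\varepsilon+C_0/d$. We may
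assume $\varepsilon'\le1/30$, since otherwise the bound is immediate. Let
$(S,M)$ be the product of the probability space and counting measure on $j$. The
weights $p_j(z(x))$ are $L^2(M)$-continuous in $x$, so they define an element
$a\in L^2(\mathbb T\times S)$ with $0\le a\le1$, $\int a\le1$ and $\|a\|^2=c$.

Let $F$ be the spectral measure of $-\Delta$, acting in $x$, for the unit vector
$a/\sqrt c$. Then $\int e^{-t\lambda}F(d\lambda)=\E\,\kappa(z(x),z(x'))$ is
within $\varepsilon'$ of $e^{-t}$ for $t=1,2$. Therefore
\[
\int(e^{-\lambda}-e^{-1})^2F(d\lambda)\le2\varepsilon',\qquad
\int e^{-2\lambda}F(d\lambda)\ge\tfrac1{10}.
\]
Set $b=e^{\Delta}a$. Since
$|\lambda-1|e^{-\lambda}\le e\,|e^{-\lambda}-e^{-1}|$ for $\lambda\ge0$, we get
\[
\|\Delta b+b\|^2\le150\,\varepsilon'\|b\|^2,\qquad
\int b\le1\le10(1+\rho)\|b\|^2.
\]
Writing $b_s=b(\cdot,s)$, it follows that the $M$-integral of
\[
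\frac{\|\Delta b_s+b_s\|_2^2}{300\,\varepsilon'}
+\frac{\|b_s\|_1}{20(1+\rho)}-\|b_s\|_2^2
\]
is at most zero. So this expression is at most zero for some $s$ with
$b_s\ne0$. Such a $b_s$ is smooth with values in $(0,1]$, because the heat
kernel is positive. Lemma~\ref{lem:eigen}, with $L=12+\log(1+\rho)$, gives
$300\,\varepsilon'\ge(400L^2)^{-2}$. This proves the lower bound.

\paragraph{Upper Bound.}
The constant kernel is realizable with every ridge, so
$\varepsilon_d(\rho)\le1$ and we may assume $\rho$ is large. Define $L$ and
$\omega$ by $\omega=e^{-L/2}=2/(2+\rho)$. In Lemma~\ref{lem:profile}, take
$H(x)=e^{-x/2}\sin^2(\pi x/L)\mathbf 1_{[0,L]}(x)$. The efficiency is at least
$(3L/16)e^{-L/2}\ge\omega$, and we lower it to $\omega$.

By scaling, $\Xi$ is distributed as $\Xi_1/L$, where $\Xi_1$ corresponds to
$L=1$. We have $\E\,\Xi_1^4<\infty$, because $\sin^2(\pi x)\mathbf 1_{[0,1]}$
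has two weak derivatives in $L^2$. Thus $B=(1+4\Xi^2)/\E(1+4\Xi^2)$ has mean one
and variance $O(L^{-4})$, and $B\ge1/2$ for large $L$. After rescaling $z$, the
factorized kernel is $\kappa_0=\E e^{-Br^2/2}$. Taylor expansion at $B=1$ gives
\[
|\kappa_0-e^{-r^2/2}|\le\tfrac12\Var(B)\sup_{x\ge0}x^2e^{-x/2}=O(L^{-4}).
\]
By Lemma~\ref{lem:stick}, the kernel $(2-\omega)\kappa_0/(2-\omega\kappa_0)$ is
realizable with ridge $\rho$. It differs from $\kappa_0$ by at most
$\omega=O(L^{-4})$. \qed

\subsubsection{Proof of Theorem~\ref{thm:matern}}

Let $\ell=\alpha+2$ and $1/c=40(\alpha+1)^2e^\alpha$, and define
\[
\kappa_0=\frac{(1+c)\kappa_\alpha}{1+c\kappa_\alpha},\qquad
\omega=\frac{2c}{1+c}\le\tfrac12e^{-\ell}.
\]
With these choices, Lemma~\ref{lem:stick} returns $\kappa_\alpha$ with ridge
$1/c-1$. It therefore suffices to factorize $\kappa_0$ with efficiency
$e^{-\ell}/2$.

\paragraph{A Base Kernel.}
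In Lemma~\ref{lem:profile}, take $H(x)=e^{-x^2/(4\ell)}$. Then
$\Xi\sim\mathcal N(0,1/(4\ell))$ and the efficiency is $2^{-1/2}e^{-\ell/2}$.
The tensor square has efficiency $e^{-\ell}/2$ and factorizes
\begin{equation}\label{eq:base}
\frac{e^{-r^2}}{1+r^2/\ell}=\int_1^\infty e^{-sr^2}\,\ell e^{-\ell(s-1)}ds.
\end{equation}
We show that $\kappa_0$ is a mixture of rescalings of this kernel.

\paragraph{The Mixing Density of $\kappa_0$.}
With $f$ as in \eqref{eq:matern}, put $\sigma(s)=(1+1/s)f(s)$. Then
$\int\sigma=\alpha+1$ and $s^\ell\sigma(s)$ is nondecreasing. Hence
$\sigma(s-t)\le2^\ell\sigma(s)$ for $0\le t\le s/2$, which gives
$\sigma*\sigma\le C\sigma$ with $C=2^{\ell+1}(\alpha+1)$. Note that
$x:=cC\le1/(5(\alpha+1))$.

Let $\mathcal Df=(sf)'$. We have $|\mathcal Df|\le(\alpha+1)\sigma$ and
$\mathcal D(f^{*n})=n(\mathcal Df)*f^{*(n-1)}$. So, for $n\ge2$,
\[
f^{*n}\le C^{n-1}\sigma,\qquad
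|\ell f^{*n}+s(f^{*n})'|\le(\alpha+1)(n+1)C^{n-1}\sigma,
\]
while $\ell f+sf'=\sigma$. The series $q=\sum_{n\ge1}(-c)^{n-1}f^{*n}$ therefore
converges in $L^1$ and can be differentiated termwise, with
\[
\ell q+sq'\ \ge\ \sigma\Big(1-(\alpha+1)\sum_{n\ge2}(n+1)x^{n-1}\Big)
\ \ge\ \sigma\big(1-5(\alpha+1)x\big)\ \ge\ 0.
\]
Thus $s^\ell q(s)$ is nondecreasing. It tends to zero as $s\downarrow0$, because
$|q|\le2\sigma$. Summing the geometric series of Laplace transforms gives
$\kappa_0=(1+c)\int e^{-sr^2}q(s)\,ds$.

\paragraph{A Renewal Decomposition.}
On $[0,\infty)$, the function $K(y)=\exp(\ell(1+y-e^y))$ is the survival
function of a positive random variable. Extend it by zero to $y<0$, and let
$\mathsf R$ be the renewal measure of this variable, including the unit atom at
zero. Then $\mathsf R*K=\mathbf 1_{[0,\infty)}$. The function
$\psi(y)=e^{\ell y}q(e^y)$ is nondecreasing and vanishes at $-\infty$, so
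$\psi=(\psi'*\mathsf R)*K$ with $\psi'*\mathsf R\ge0$. In the variable $s$, this
reads
\[
q(s)=\int_0^\infty b^{-\ell}e^{-\ell(s/b-1)}\,\mathbf 1\{s\ge b\}\,
(\psi'*\mathsf R)(\log b)\,\frac{db}{b}.
\]
Hence $\kappa_0$ is a nonnegative mixture of the kernels \eqref{eq:base} with
$r^2$ replaced by $br^2$. Setting $r=0$ shows that the mixing measure has mass
one. So $\kappa_0$ has a factorization of efficiency $e^{-\ell}/2$, as required.
\qed

\end{document}
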